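\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\G}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\TV}{\mathbb{TV}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{On the Sample Complexity of Learning Graphical Games\\ with Hidden Players}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
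We ask how many samples it costs to leave some players of a graphical game unobserved.
We consider polymatrix games with $n$ players and at most $k$ parents per player.
The data are noisy pure-strategy Nash equilibria (PSNE) from which the actions of $h$ players have been deleted.
When $h$, $k$ and $n-h$ exceed a constant multiple of $\log(n/\eps)$, we show that $\Theta(nk\min\{h,k\}/\eps^2)$ samples are necessary and sufficient for learning the distribution of the observed actions to accuracy $\eps$.
If the observed actions determine the hidden ones in equilibrium, then $\Theta(nk\min\{h,k\}/\eps)$ samples are necessary and sufficient for recovering the observed PSNE set with relative error $\eps$.
In particular, hiding half of the players of a dense game raises the sample complexity from $\O(n^2\log n)$ to $\Theta(n^3)$, although the game has only $\O(n^2)$ parameters.
For binary-action potential games and $\log n\ll h\ll n$, we show that the VC dimension of the observed PSNE sets is $(1+o(1))\binom{n}{2}h$.
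\end{abstract}

\section{Introduction}

Graphical games~\cite{Kearns01} describe populations of strategic agents in which each payoff depends on the actions of a limited set of other agents.
Their pure-strategy Nash equilibria (PSNE) are a standard model for the stable outcomes of such populations.
They have been used, for instance, to look for influential legislators in voting records~\cite{Irfan14}.

\paragraph{Learning Graphical Games.}
Payoffs are rarely recorded, so the game has to be inferred from joint actions.
Honorio and Ortiz~\cite{Honorio15} proposed a generative model for this task, and Honorio~\cite{Honorio16} studied its sample complexity for polymatrix games with general discrete actions.
Ghoshal and Honorio~\cite{Ghoshal17,Ghoshal18} gave efficient methods under further conditions on the payoffs and the data.

All of these works assume that the action of \emph{every} player is recorded.
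Yet a voting record omits the donors and party officials who interact with the legislators.
What does a hidden player cost?
In a pairwise Markov random field, a standard argument gives a sample bound within a logarithmic factor of the number of parameters, however many variables are hidden (see Section~\ref{sec:suff}).
We show that games behave differently.

\paragraph{Contributions.}
Consider polymatrix games with $n$ players, $h$ of them hidden, and at most $k$ parents per player.
Let $\kappa\equiv\min\{h,k\}$.
Theorems~\ref{thm:suffset} and~\ref{thm:suffdist} show that, at constant accuracy, $\O(nk(\log n+\kappa))$ samples are sufficient.
Theorem~\ref{thm:nece} shows that $\Omega(nk\kappa)$ samples are necessary once $\kappa$ and $n-h$ are at least logarithmic.
The bounds also match in the accuracy $\eps$.
Thus, the first $\log n$ hidden players leave the upper bound unchanged.
After that, the cost grows by $\Theta(nk)$ samples per hidden player until there are $k$ of them.

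This happens even when every best response is unique and the observed actions determine the hidden ones.
The cause is feedback: hidden players with unique best responses and no cycles among them do not affect the upper bound.

For potential games, Theorem~\ref{thm:sharp} finds the leading constant of the Vapnik-Chervonenkis (VC) dimension, which is one per hidden player and pair of players.
As a byproduct, Corollary~\ref{cor:univ} shows that $\Theta(2^{v/3})$ hidden players are necessary and sufficient to explain every possible behavior of $v$ observed players.

\paragraph{Discussion.}
We are not aware of earlier sample complexity bounds for this problem.
The closest result is Lemma~1 in~\cite{Honorio16}, whose proof bounds the VC dimension of fully observed dense games by $\O(n^2\log n)$.
That lemma concludes that there are only $e^{\O(n^2\log n)}$ PSNE sets.
This would make hidden players harmless, since deleting coordinates cannot increase the number of sets.
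However, the step from VC dimension to cardinality is not valid.
Our Lemma~\ref{lem:memory} produces $2^{\Omega(n^3)}$ PSNE sets, matching the upper bound in~\cite{Honorio15}.
(See~\cite{AbuMostafa85} for a related count of Hopfield networks.)
A learner who sees every player does not pay for these $n^3$ bits, while a learner who sees half of the players does.

Feedforward threshold networks with $w$ weights have VC dimension $\O(w\log w)$~\cite{Baum89}, and this is tight~\cite{Maass94}.
Larger values are obtained by extracting the digits of a weight with real-valued gates~\cite{Goldberg95,Koiran97,Bartlett98}.
We borrow the idea of storing data in digits.
Our players are only threshold units, so they guess the digits and the equilibrium conditions verify the guess.
This gives VC dimension $\Theta(w^{3/2})$.
A gap between observing and hiding intermediate values is also known for autoregressive learning~\cite{Joshi25}.
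Our upper bounds use classical counting and estimation tools, and we make no claim of computational efficiency.

\section{Graphical Games with Hidden Players}

Let $V=\{1,\dots,n\}$ be the set of players.
Player $i$ has an action set $A_i$ with $2\le|A_i|\le a$, and a set of parents $\N(i)\subseteq V-\{i\}$.
We treat $a$ as a constant, and let $\A\equiv\prod_{i\in V}A_i$.
In a \emph{polymatrix game} $\G$, the payoffs have the form
\[
u_i(\x)=u_{ii}(x_i)+\sum_{j\in\N(i)}u_{ij}(x_i,x_j)\;,
\]
and the PSNE set is
\[
\NE(\G)\equiv\{\x\in\A\mid(\forall i\in V,\ x_i'\in A_i)\ \ u_i(\x)\ge u_i(x_i',\x_{-i})\}\;.
\]

The players are split into a set $O$ of \emph{observed} players and a set of $h$ \emph{hidden} players.
We write $\x=(\y,\z)$, where $\y\in\A_O\equiv\prod_{i\in O}A_i$.
The \emph{multiplicity} of $\y$ and the \emph{observed PSNE set} are
\[
c_\G(\y)\equiv|\{\z\mid(\y,\z)\in\NE(\G)\}|\;,\qquad
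\NE_O(\G)\equiv\{\y\mid c_\G(\y)>0\}\;.
\]
We call $\G$ \emph{unambiguous} if $c_\G(\y)\le1$ for all $\y$.
In such a game, deleting the hidden actions does not merge any two equilibria.
For $h=0$, every game is unambiguous.

\paragraph{Equivalence Classes.}
Games with the same multiplicities generate the same data.
Our targets are therefore the observed PSNE set and the distribution of the observed actions, not the graph or the payoffs.

\paragraph{Main Assumptions.}
\begin{itemize}
\item The learner knows $n$, $k$, $O$ and the action sets, but neither the graph nor the payoffs.
\item The same players are hidden in every sample.
\item The samples are independent and unlabeled, and some of them do not come from equilibria.
\item Payoffs are arbitrary real numbers, as in~\cite{Honorio16}.
\end{itemize}

\section{Learning Graphical Games with Hidden Players}

For $1\le k\le n-1$, let $\HS$ be the class of polymatrix games with $|\N(i)|\le k$ for all $i$ and $\emptyset\ne\NE(\G)\ne\A$.
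In the model of~\cite{Honorio15,Honorio16}, a joint action is uniform on $\NE(\G)$ with probability $q$, and uniform on its complement otherwise.
Here $q$ exceeds $\rho\equiv|\NE(\G)|/|\A|$.
Let $\lambda\equiv(q-\rho)/(1-\rho)$.
Equivalently, the joint action is uniform on $\NE(\G)$ with probability $\lambda$, and uniform on $\A$ otherwise.
Its observed part has the probability mass function
\begin{equation}\label{eq:pmf}
p_{\G,\lambda}(\y)=\lambda\,\pi_\G(\y)+\frac{1-\lambda}{|\A_O|}\;,\qquad
\pi_\G(\y)\equiv\frac{c_\G(\y)}{|\NE(\G)|}\;.
\end{equation}
We denote this distribution by $\PD_{\G,\lambda}$, and allow any \emph{signal level} $\lambda\in[0,1]$.

The learner receives $m$ independent samples from $\PD_{\G,\lambda}$, with empirical distribution $\PD_m$.
We study two tasks.
\begin{itemize}
\item \emph{PSNE recovery with error $\eps$.}
Given that $\G$ is unambiguous and $\lambda\ge1/2$, find a set $\Sh$ such that $|\Sh\,\triangle\,\NE_O(\G)|\le\eps\,|\NE_O(\G)|$.
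\item \emph{Distribution learning with error $\eps$.}
For arbitrary $\G\in\HS$ and $\lambda$, find a distribution whose total variation distance $\TV$ from $\PD_{\G,\lambda}$ is at most $\eps$.
\end{itemize}
The first task needs a restriction on the multiplicities, because otherwise most of $\NE_O(\G)$ could have exponentially small probability.

\section{Sufficient Samples for PSNE Recovery}\label{sec:suff}

In this section, we show that $\O(nk(\log n+\kappa))$ samples are sufficient for both tasks at constant accuracy.

\paragraph{Number of Multiplicity Patterns.}
First, we count the behaviors of games on a finite set of observed joint actions.
We use the following consequence of Sauer's lemma (see, e.g.,~\cite{Devroye01}).
If $\ell_1,\dots,\ell_N$ are linear forms on $\R^D$, then
\begin{equation}\label{eq:sauer}
\left|\left\{(1[\ell_j(\theta)\ge0])_{j\le N}\mid\theta\in\R^D\right\}\right|\le(N+1)^D\;.
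\end{equation}

\begin{lemma}[Number of multiplicity patterns]\label{lem:count}
Let $\Pi(m)$ be the maximum, over $\y_1,\dots,\y_m\in\A_O$, of the number of vectors $(c_\G(\y_1),\dots,c_\G(\y_m))$ with $\G\in\HS$.
Then
\[
\log\Pi(m)\in\O\big(nk(\log(nm)+\kappa)\big)\;.
\]
In particular, the observed PSNE sets have VC dimension $\O(nk(\log n+\kappa))$.
\end{lemma}
\begin{proof}
List all completions of $\y_1,\dots,\y_m$ by hidden actions.
The list has at most $ma^h$ entries.
The multiplicities are determined once we know the best responses of every player at every entry.

Player $i$ has at most $n^k$ possible parent sets.
Fix one of them.
The parents take at most $\min\{ma^h,a^k\}\le ma^\kappa$ different joint actions on the list.
The best responses of $i$ are thus determined by at most $ma^{\kappa+2}$ payoff comparisons.
Each comparison is a linear inequality in the values of $u_{ii}$ and $u_{ij}$, of which there are at most $2ka^2$.
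By eq.\eqref{eq:sauer},
\[
\Pi(m)\le\left(n^k\,(ma^{\kappa+2}+1)^{2ka^2}\right)^n\;.
\]
If $m$ points are shattered then $2^m\le\Pi(m)$.
Since $k,\kappa\le n$, this forces $m\in\O(nk(\log n+\kappa))$.
\end{proof}

\paragraph{PSNE Recovery.}
Next, we turn the count into a recovery guarantee.
We use the relative deviation inequalities of Vapnik and Chervonenkis (Theorem~5.1 in~\cite{Boucheron05}) in the following form.
Suppose that a class $\mathcal{B}$ of sets has at most $N$ traces on any $2m$ points.
Then for any data distribution $\PD$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rel}
(\forall B\in\mathcal{B})\quad
\left|\sqrt{\PD(B)}-\sqrt{\PD_m(B)}\right|\le\gamma\equiv2\sqrt{\frac{\log(8N/\delta)}{m}}\;.
\end{equation}

\begin{theorem}[Sufficient samples for PSNE recovery]\label{thm:suffset}
Fix $\eps,\delta\in(0,1)$.
PSNE recovery with error $\eps$ is possible with probability at least $1-\delta$ from
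\[
\O\left(\frac{nk(\log(n/\eps)+\kappa)+\log(1/\delta)}{\eps}\right)
\]
samples.
\end{theorem}
\begin{proof}
Let $\mathcal{B}$ consist of all differences $\NE_O(\G')-\NE_O(\G'')$ with $\G',\G''\in\HS$, and take $N=\Pi(2m)^2$.
The learner chooses any unambiguous $\Gh\in\HS$ and any $\widehat\lambda\ge1/2$ such that eq.\eqref{eq:rel} holds with $\PD'\equiv\PD_{\Gh,\widehat\lambda}$ in place of $\PD$.
It outputs $\Sh=\NE_O(\Gh)$.

With probability at least $1-\delta$, the true distribution $\PD=\PD_{\G,\lambda}$ satisfies eq.\eqref{eq:rel}.
In that event a choice exists, and $|\sqrt{\PD(B)}-\sqrt{\PD'(B)}|\le2\gamma$ for all $B\in\mathcal{B}$.

Let $S=\NE_O(\G)$ and $B=S-\Sh$.
By eq.\eqref{eq:pmf}, every $\y\in B$ satisfies
\[
p_{\G,\lambda}(\y)\ge\max\left\{\frac1{|\A_O|},\frac1{2|S|}\right\}\;,\qquad
p_{\Gh,\widehat\lambda}(\y)\le\frac1{2|\A_O|}\;.
\]
Hence $\PD'(B)\le\PD(B)/2$.
This gives $(1-2^{-1/2})\sqrt{\PD(B)}\le2\gamma$, so $\PD(B)\le47\gamma^2$ and $|S-\Sh|\le94\gamma^2|S|$.
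Exchanging the two games gives $|\Sh-S|\le94\gamma^2|\Sh|$.

By Lemma~\ref{lem:count}, the stated number of samples ensures $94\gamma^2\le\eps/3$.
Then $|\Sh|\le\frac32|S|$, and therefore $|S\,\triangle\,\Sh|\le\eps|S|$.
\end{proof}

\paragraph{Distribution Learning.}
Finally, we allow arbitrary multiplicities, and use the minimum distance method of Yatracos~\cite{Yatracos85}.
Recall that if $\mathcal{B}$ has VC dimension at most $D\ge1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\Delta\equiv\sup_{B\in\mathcal{B}}|\PD(B)-\PD_m(B)|\le C\sqrt{\frac{D+\log(1/\delta)}{m}}\;,
\end{equation}
where $C$ is a universal constant~\cite{Devroye01}.

\begin{theorem}[Sufficient samples for distribution learning]\label{thm:suffdist}
Fix $\eps,\delta\in(0,1)$.
Distribution learning with error $\eps$ is possible with probability at least $1-\delta$ from
\[
\O\left(\frac{nk(\log n+\kappa)+\log(1/\delta)}{\eps^2}\right)
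\]
samples.
\end{theorem}
\begin{proof}
Let $\mathcal{B}$ consist of all sets $\{\y\mid p_{\G',\lambda'}(\y)>p_{\G'',\lambda''}(\y)\}$ with $\G',\G''\in\HS$ and $\lambda',\lambda''\in[0,1]$.
By eq.\eqref{eq:pmf}, membership in such a set is an affine inequality in $c_{\G'}(\y)$ and $c_{\G''}(\y)$.
By eq.\eqref{eq:sauer}, $\mathcal{B}$ has at most $\Pi(N)^2(N+1)^3$ traces on any $N$ points.
By Lemma~\ref{lem:count}, its VC dimension is $\O(nk(\log n+\kappa))$.

The learner outputs a distribution $\PD'$ of the form~\eqref{eq:pmf} that minimizes $\sup_{B\in\mathcal{B}}|\PD'(B)-\PD_m(B)|$.
The minimum is at most $\Delta$, because the true distribution $\PD$ is a candidate.
The distance $\TV(\PD,\PD')$ is attained on a set in $\mathcal{B}$, so it is at most $2\Delta$.
The claim follows from eq.\eqref{eq:vc}.
\end{proof}

\paragraph{Remark (Feedback).}
Consider games in which the hidden players always have unique best responses, and in which deleting some $\tau$ hidden players leaves no directed cycle among the other hidden players.
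For this subclass, the three results above hold with $\min\{\tau,k\}$ in place of $\kappa$.

To see this, fix the graph and the $\tau$ players.
Start the list in Lemma~\ref{lem:count} with the at most $ma^\tau$ extensions of $\y_1,\dots,\y_m$ to these players.
Then fill in the other hidden players in topological order, each with its unique best response.
The list does not grow, and it ends up containing all equilibria that extend $\y_1,\dots,\y_m$.
Given the choices made so far, eq.\eqref{eq:sauer} bounds the number of behaviors of each player as before.

\paragraph{Remark (Markov Random Fields).}
Consider pairwise Markov random fields on $n$ variables with at most $nk$ edges.
For a fixed graph, each marginal probability is a ratio of polynomials of degree $\O(nk)$ in the $\O(nk)$ exponentiated parameters.
By Warren's theorem, $N$ polynomials of degree $d$ in $D$ variables have at most $(2dN)^{\O(D)}$ sign patterns (see~\cite{Goldberg95}).
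There are $n^{\O(nk)}$ graphs, so the proof of Theorem~\ref{thm:suffdist} gives $\O(nk\log n/\eps^2)$ samples for every $h$.
The next section rules out such a bound for games.

\section{Necessary Samples for PSNE Recovery}\label{sec:nece}

In this section, we show that every method needs $\Omega(nk\kappa/\eps)$ samples for PSNE recovery and $\Omega(nk\kappa/\eps^2)$ samples for distribution learning.

\paragraph{Gadgets.}
We use only the actions $0$ and $1$.
Any further action receives the constant payoff $-1$, and the other players treat it as $0$.
Action $0$ will always have payoff $0$, so further actions never occur in a PSNE.

A \emph{threshold function} is a function $1[\ell(\x)>0]$, where $\ell$ is affine and does not vanish on binary inputs.
If $\ell$ does not involve $x_i$, then $u_i(\x)=x_i\,\ell(\x)$ is a polymatrix payoff, and the threshold function is the unique best response of player $i$.
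We write $x_i\leftarrow g$ when the best response is $g$.
The conjunction of a threshold function with a literal $\sigma$ is again a threshold function, as is seen by subtracting a large multiple of $1-\sigma$ from $\ell$.

We need four gadgets, where $g$ is a threshold function of players outside the gadget.
\begin{itemize}
\item A \emph{gate} is one player with $x\leftarrow g$.
\item A \emph{free bit} is a pair with $x\leftarrow x'$ and $x'\leftarrow x$.
Its equilibrium states are $00$ and $11$.
\item A \emph{switch on $g$} is a pair with $x\leftarrow x'\wedge g$ and $x'\leftarrow x$.
Its equilibrium states are $00$ and, if $g=1$, also $11$.
\item A \emph{veto on $g$} is a pair with $x\leftarrow(\neg x')\wedge g$ and $x'\leftarrow x$.
If $g=0$, its only equilibrium state is $00$.
If $g=1$, the pair plays matching pennies and has no equilibrium state.
\end{itemize}

\paragraph{A Game that Stores a Table.}
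First, we store $b$ bits in each of $st$ payoff parameters, using only $\O(s+t+b)$ players.
We write $[s]=\{1,\dots,s\}$ and $\val(\z)=\sum_{l=1}^b2^{l-1}z_l$.

\begin{lemma}[Table games]\label{lem:memory}
Let $s,t,b$ and $K$ be powers of two.
Let $J=[s]\times[t]\times[b]$ and $M=|J|$.
There are polymatrix games $\G_T$, one for each $T\subseteq J$, on a common set of
\[
4s+t+4b+2\log_2(2KM)
\]
players, with the following properties.
\begin{enumerate}
\item Every player has unique best responses and at most $t+b+\log_2M+3$ parents.
\item The PSNE of $\G_T$ are in bijection with the pairs $(\omega,\mu)\in J\times\{0,1,\dots,K\}$ such that $\mu\ne0$ or $\omega\in T$.
\item In the PSNE $(\omega,\mu)$, a set of $2\log_2M$ \emph{address players} plays an injective function of $\omega$, and a set of $2\log_2(2K)$ \emph{mode players} plays an injective function of $\mu$.
Apart from $2b$ \emph{guess players}, all the remaining players play functions of $\omega$.
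None of these functions depends on $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in[s]$ and $j\in[t]$, let $w_{ij}=\sum_{l=1}^b2^{l-1}\,1[(i,j,l)\in T]$.
The game has the following parts.
\begin{itemize}
\item The address players form $\log_2M$ free bits.
They encode a triple $\omega=(\omega_1,\omega_2,\omega_3)\in J$ in binary.
\item The guess players form $b$ free bits $z_1,\dots,z_b$.
\item The mode players form one free bit $f$ and $\log_2K$ switches on $f$.
They have one equilibrium state with $f=0$, which we call $\mu=0$, and $K$ states with $f=1$, which we call $\mu=1,\dots,K$.
\item For each $j\in[t]$, there is a gate $e_j\leftarrow1[\omega_2=j]$.
\item For each $i\in[s]$, there are two vetoes, one for each choice of sign in
\begin{equation}\label{eq:row}
1[\omega_1=i]\;\wedge\;1\Big[\pm\Big(\sum_{j=1}^tw_{ij}e_j-\val(\z)\Big)>\tfrac12\Big]\;.
\end{equation}
\item For each $l\in[b]$, there is a veto on
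\begin{equation}\label{eq:bit}
1[\omega_3=l]\;\wedge\;\neg z_l\;\wedge\;\neg f\;.
\end{equation}
\end{itemize}
Each condition on the address is a conjunction of literals.
Hence all of the functions above are threshold functions.
The numbers of players and of parents can be read from the list.

Fix $\omega$ and $\mu$.
In equilibrium, the gates ensure that $\sum_jw_{ij}e_j=w_{i\omega_2}$.
The vetoes in eq.\eqref{eq:row} then admit exactly one guess, namely the one with $\val(\z)=w_{\omega_1\omega_2}$.
For this guess, $z_{\omega_3}=1[\omega\in T]$.
The vetoes in eq.\eqref{eq:bit} therefore admit an equilibrium if and only if $\mu\ne0$ or $\omega\in T$, and that equilibrium is unique.
This proves the second property.
The third holds because the gates depend only on $\omega$, and all veto players play $0$ in every PSNE.
\end{proof}

The players whose payoffs hold the table thus have constant actions.
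One equilibrium reveals $b$ bits of the table if the guess players are observed, and at most one bit if they are hidden.

\begin{corollary}[Hidden players needed for arbitrary behavior]\label{cor:univ}
Consider binary-action games with $v$ observed players and no restriction on the parents.
The least $h$ for which every nonempty subset of $\{0,1\}^v$ is an observed PSNE set is $\Theta(2^{v/3})$.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:memory}, take $s,t,b\le2^{\lceil v/3\rceil}$ with $stb=2^v$.
Remove the mode players and set $f=0$.
If we observe one player of each address bit, then the observed PSNE set is $T$.
Conversely, Lemma~\ref{lem:count} requires $2^{2^v}-1\le\Pi(2^v)\le e^{\O((v+h)^3)}$.
\end{proof}

\paragraph{Necessary Samples.}
Next, we apply Fano's inequality in the following form (see, e.g.,~\cite{Tsybakov09}).
Let $T$ be uniform on a finite set $\mathcal{T}$, and let the data be $m$ independent samples from $\PD_T$.
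For any distribution $\overline\PD$, every estimator of $T$ errs with probability at least
\begin{equation}\label{eq:fano}
1-\frac{m\max_T\KL(\PD_T\|\overline\PD)+\log2}{\log|\mathcal{T}|}\;.
\end{equation}

\begin{theorem}[Necessary samples]\label{thm:nece}
There are universal constants $c,C_0>0$ with the following property.
Let $0<\eps\le1/100$, and assume that
\[
\min\{h,\,k,\,n-h\}\ge C_0\log(n/\eps)\;.
\]
Fix any $\lambda\in[1/2,1]$, known to the learner.
\begin{enumerate}
\item[(a)] If $m\le c\,nk\kappa/\eps$, then every method fails at PSNE recovery with error $\eps$, with probability at least $3/4$, on some unambiguous game in $\HS$.
\item[(b)] If $m\le c\,nk\kappa/\eps^2$, then every method fails at distribution learning with error $\eps$, with probability at least $3/4$, on some game in $\HS$.
\end{enumerate}
In both cases, the game can be taken to have unique best responses.
\end{theorem}
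\begin{proof}
Let $s$, $t$, $b$ and $K$ be the largest powers of two not exceeding $n/16$, $k/16$, $\kappa/16$ and $1/(100\eps)$, respectively.
Then $M\ge nk\kappa/32^3$ and $K>1/(200\eps)$.
For large $C_0$, we have $M\ge128$, and the games of Lemma~\ref{lem:memory} have at most $5n/8$ players and at most $k$ parents per player.
We complete them to $n$ players with idle players $x\leftarrow0$.

We hide the guess players and observe the address players.
The mode players are \emph{observed} in part (a) and \emph{hidden} in part (b).
The assumption on $h$ and $n-h$ leaves room for these choices.
All other players fill the remaining positions in any fixed way.

Split $J$ into $M/2$ pairs, and consider the sets $T$ that contain one element of each pair.
The Varshamov-Gilbert bound (Lemma~2.9 in~\cite{Tsybakov09}) states that for $N\ge8$, there are at least $2^{N/8}$ binary words of length $N$ at pairwise distance at least $N/8$.
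Taking $N=M/2$, we obtain a family $\mathcal{T}$ of such sets with
\[
|\mathcal{T}|\ge2^{M/16}\;,\qquad|T\,\triangle\,T'|\ge M/8\quad\text{for all }T\ne T'\text{ in }\mathcal{T}\;.
\]
For $T\in\mathcal{T}$, the game $\G_T$ belongs to $\HS$ and has exactly $r=(K+\frac12)M$ equilibria.
Since $r\le\frac32KM$, distinct members of $\mathcal{T}$ satisfy
\begin{equation}\label{eq:sep}
\frac{|T\,\triangle\,T'|}{r}\ge\frac1{12K}>8\eps\;.
\end{equation}
Write $\pi_T=\pi_{\G_T}$ and $\PD_T=\PD_{\G_T,\lambda}$.
In each part we choose a distribution $\overline\pi$, and let $\overline\PD$ be its mixture with the uniform distribution as in eq.\eqref{eq:pmf}.
By convexity, $\KL(\PD_T\|\overline\PD)\le\KL(\pi_T\|\overline\pi)$.

\emph{Part (a).}
By Lemma~\ref{lem:memory}, the observed part of a PSNE can be identified with $(\omega,\mu)$, in a way that does not depend on $T$.
Thus $\G_T$ is unambiguous, and two observed PSNE sets differ in $|T\,\triangle\,T'|$ elements.
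By eq.\eqref{eq:sep}, recovery with error $\eps$ identifies $T$.
Let $\overline\pi$ give mass $1/r$ to every pair with $\mu\ne0$, and mass $1/(2r)$ to every pair with $\mu=0$.
Then
\[
\KL(\pi_T\|\overline\pi)=\frac{M}{2r}\log2\le\frac1K\le200\eps\;.
\]

\emph{Part (b).}
Now the observed part of a PSNE is identified with $\omega$, and $\pi_T(\omega)=(K+1[\omega\in T])/r$.
By eq.\eqref{eq:sep},
\[
\TV(\PD_T,\PD_{T'})=\frac{\lambda\,|T\,\triangle\,T'|}{2r}>2\eps\;,
\]
so learning with error $\eps$ identifies $T$.
Let $\overline\pi$ be uniform on $J$.
Bounding $\KL$ by the chi-squared divergence gives
\[
\KL(\pi_T\|\overline\pi)\le\sum_{\omega\in J}\frac{(1/(2r))^2}{1/M}=\frac1{(2K+1)^2}\le10^4\eps^2\;.
\]

In both parts, a small enough $c$ ensures $m\,\KL(\PD_T\|\overline\PD)\le M/200$.
Since $M\ge128$, the expression in eq.\eqref{eq:fano} is then at least $3/4$.
This bounds the average failure probability over $\mathcal{T}$, and hence the failure probability for some $T$.
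\end{proof}

\paragraph{Remark.}
Under the assumption of Theorem~\ref{thm:nece}, the logarithmic terms in Theorems~\ref{thm:suffset} and~\ref{thm:suffdist} are $\O(\kappa)$.
For constant $\delta\le1/2$, both upper bounds are therefore optimal in $n$, $k$, $h$ and $\eps$.
Our games use payoffs with $\O(\kappa)$ binary digits, and this precision is unavoidable.
Indeed, there are only $2^{\O(nk(\beta+\log n))}$ games whose parameters are $\beta$-bit integers, and this number also bounds $\Pi(m)$ for those games.

\section{Potential Games}

In this section, we show that the cost of hidden players persists when interactions are symmetric, and we find its leading constant for the VC dimension.

Let $A_i=\{0,1\}$ and $k=n-1$.
A \emph{potential game} is given by a polynomial $\Phi$ of degree at most two, where $u_i$ consists of the terms of $\Phi$ that involve $x_i$.
Its PSNE are the weak local maxima of $\Phi$ on $\{0,1\}^n$, that is, the stable states of a Hopfield network.

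\paragraph{Necessary Samples.}
A potential game cannot contain a veto.
Instead, we make the equilibria with a wrong guess very rare.
We also use the familiar simulation of an acyclic circuit by a symmetric network with rapidly decreasing weights (see, e.g.,~\cite{Parberry94}).

\begin{corollary}[Necessary samples for potential games]\label{cor:pot}
There are universal constants $c,C_0>0$ with the following property.
Let $0<\eps\le1/200$ and $\min\{h,n-h\}\ge C_0\log(n/\eps)$, and fix $\lambda\in[1/2,1]$.
If $m\le c\,n^2h/\eps^2$, then every method fails at distribution learning with error $\eps$, with probability at least $1/2$, on some potential game.
\end{corollary}
\begin{proof}
Start from the games of Theorem~\ref{thm:nece}(b) for error $2\eps$, with $4b+1$ of the idle players placed among the hidden ones.
Replace each veto on $g$ by a gate $x\leftarrow g$ and an idle player.
Use the $4b+1$ hidden players for an \emph{alarm} gate, which computes the disjunction of the new gates, and for $2b$ switches on the negation of the alarm.

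Each of the $r$ original equilibria yields $2^{2b}$ equilibria with the alarm off, with the same observed actions as before.
At most $2^b(K+1)M\le2^{b+1}r$ equilibria have the alarm on.
Thus the distribution of one sample changes by at most $2^{1-b}$ in total variation.
For large $C_0$, we have $2^{1-b}\le\eps$ and $m2^{1-b}\le1/4$.
A method that has error $\eps$ with probability above $1/2$ on the new games would then have error $2\eps$ with probability above $1/4$ on the original games.
This contradicts the proof of Theorem~\ref{thm:nece}(b).

It remains to realize the new PSNE sets by potential games.
Order the gadgets so that each one depends only on earlier ones.
Give the $j$-th gadget the polynomial
\[
\varphi_j=\begin{cases}
x\,\ell & \text{for a gate }x\leftarrow1[\ell>0],\\
-(x-x')^2 & \text{for a free bit},\\
-(x-x')^2-2(1-\sigma)(x+x') & \text{for a switch on a literal }\sigma.
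\end{cases}
\]
Given the earlier players, the local maxima of $\varphi_j$ are the equilibrium states of the gadget.
A deviation by one of its players always changes $\varphi_j$, and changes no earlier polynomial.
Hence, for small enough $\eta>0$, the local maxima of $\Phi=\sum_j\eta^j\varphi_j$ are exactly the required PSNE.
\end{proof}

\paragraph{The Leading Constant.}
Lemma~\ref{lem:memory} stores data in only a fraction of the parameters, and it stores each number twice, once for each inequality in eq.\eqref{eq:row}.
To remove both losses, we store a number on almost every pair of players.
We then let the two players of a pair verify opposite inequalities for their common weight.

\begin{theorem}[VC dimension of potential games]\label{thm:sharp}
Let $n\to\infty$ with $h/\log n\to\infty$ and $h/n\to0$.
The observed PSNE sets of potential games with $n$ players, $h$ of them hidden, have VC dimension
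\[
(1+o(1))\binom n2h\;.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Up to an additive constant, $\Phi$ has $D=\binom{n+1}2$ parameters as a function on $\{0,1\}^n$.
The trace on $m$ observed joint actions is determined by $nm2^h$ linear inequalities in these parameters.
If the $m$ points are shattered, then eq.\eqref{eq:sauer} gives $m\le D(h+\log_2(nm+1))$.
Since $m\le2^n$, this first yields $m\in\O(n^3)$, and then $m\le D(h+\O(\log n))$.

\emph{The players.}
Let $e=\lceil\log_2(h+1)\rceil$ and $b=h-e$.
The hidden players are guesses $z_1,\dots,z_b$ and counters $\zeta_1,\dots,\zeta_e$.
The observed players are $b$ readers $r_1,\dots,r_b$, a number of $d\times d$ grids of \emph{memory players} with $d=\lfloor n^{1/3}\rfloor$, and the following \emph{controls} for each grid.
\begin{itemize}
\item There is a control $\alpha_X$ for each set $X$ that is a row, a column or the whole grid.
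Let $\sigma_X=1$ for rows and columns, and $\sigma_X=-1$ for the whole grid.
\item A further $\O(\log d)$ controls encode a polynomial in the row and column indices, of degree at most two in each, with integer coefficients of size $\O(d^4)$.
Each coefficient is written as a difference of two binary numbers.
The value $F(p)$ of this polynomial at a memory player $p$ of the grid is a linear function of these controls.
\end{itemize}
Each control $\nu$ also has an observed twin $\nu'$.
A grid takes $d^2+\O(d)$ players in total.
We use as many grids as fit, and any leftover players do not appear in $\Phi$.
There are $(1-o(1))n$ memory players, so $(1-o(1))\binom n2$ pairs of them lie in different grids.

\emph{The potential.}
For each such pair, choose any $w_{pp'}=w_{p'p}\in\{0,\dots,2^b-1\}$.
Let $w_{pp'}=0$ if $p$ and $p'$ are in the same grid, including when $p=p'$.
Write $w_p(X)=\sum_{p'\in X}w_{pp'}$.
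Define
\begin{align*}
\Psi&=\Big(\sum_{l=1}^bz_l-\sum_{l=1}^e2^{l-1}\zeta_l\Big)^2+\sum_{\text{controls }\nu}(\nu-\nu')^2\;,\\
\Phi&=\sum_{\{p,p'\}}w_{pp'}x_px_{p'}
+\sum_px_p\Big(2^{b+1}F(p)-\val(\z)+\sum_X\sigma_X\,w_p(X)\,\alpha_X\Big)
+\sum_{l=1}^br_l(z_l-1)-L\,\Psi\;,
\end{align*}
where $L$ exceeds the difference between the largest and smallest values of the sum of the other terms.
If $\Psi=0$, then a deviation by a hidden player, a control or a twin makes $\Psi\ge1$.
All of these players therefore play best responses whenever $\Psi=0$.

\emph{The shattered points.}
For each pair of memory players in different grids, name one of them $i$ and the other $j$.
For each $l\in[b]$, we define an observed joint action $\y^{ijl}$ that does not depend on the weights.
Let $\Gamma$, $R$ and $Q$ be the grid, the row and the column of $i$.
\begin{itemize}
\item The memory players that play $1$ are $j$ and those in $\Gamma-(R\cup Q)$.
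In particular, $i$ plays $0$.
\item Among the controls $\alpha_X$, exactly $\alpha_\Gamma$, $\alpha_R$ and $\alpha_Q$ play $1$.
\item On the grid of $i$, the encoded polynomial is $3UW-U-W$, where $U$ and $W$ are the squared row and column distances from $i$.
On the grid of $j$, it is $-U-W$, with distances measured from $j$.
On every other grid, it is $-1$.
\item Twins agree with their controls.
Reader $l$ plays $1$, while the other readers and the leftover players play $0$.
\end{itemize}
These choices give $F(i)=F(j)=0$.
Every other memory player $p$ has $F(p)\ge1$ if it plays $1$, and $F(p)\le-1$ if it plays $0$.

Since $R\cap Q=\{i\}$, we have
\[
w_p(\Gamma-(R\cup Q))=w_p(\Gamma)-w_p(R)-w_p(Q)+w_{pi}\;.
\]
The three active controls $\alpha_X$ cancel the first three terms on the right.
Thus, for a memory player $p$, the payoff of action $1$ minus that of action $0$ equals
\[
w_{pi}+w_{pj}-\val(\z)+2^{b+1}F(p)\;.
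\]
For $p\notin\{i,j\}$, this has the sign of $F(p)$, so $p$ plays a best response whatever the hidden actions are.
For both $i$ and $j$, it equals $w_{ij}-\val(\z)$.
Since $i$ plays $0$ and $j$ plays $1$, both play best responses if and only if $\val(\z)=w_{ij}$.
Reader $l$ plays a best response if and only if $z_l=1$, and the other readers always do.
Finally, for every guess, the counters can be set so that $\Psi=0$.

It follows that $\y^{ijl}$ is in the observed PSNE set if and only if the $l$-th binary digit of $w_{ij}$ is $1$.
The digits can be chosen independently.
Hence these $(1-o(1))\binom n2b$ points are shattered, and $b=(1-o(1))h$.
\end{proof}

\section{Concluding Remarks}

Several questions remain.
For dense binary-action games without symmetry and $\log n\ll h\ll n$, our arguments place the VC dimension between $(\frac12-o(1))n^2h$ and $(1+o(1))n^2h$, and we do not know the correct constant.
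In our games, the guess players influence a constant fraction of the population, and a bound on the number of children could reduce their cost.
One could also let the set of hidden players change from sample to sample, as happens with absences in a voting record.

\begin{thebibliography}{99}
\small

\bibitem{AbuMostafa85}
Y.~Abu-Mostafa and J.~St.~Jacques.
Information capacity of the Hopfield model.
\emph{IEEE Transactions on Information Theory}, 31, 1985.

\bibitem{Bartlett98}
P.~Bartlett, V.~Maiorov and R.~Meir.
Almost linear VC dimension bounds for piecewise polynomial networks.
\emph{NIPS}, 1998.

\bibitem{Baum89}
E.~Baum and D.~Haussler.
What size net gives valid generalization?
\emph{Neural Computation}, 1, 1989.

\bibitem{Boucheron05}
S.~Boucheron, O.~Bousquet and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9, 2005.

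\bibitem{Devroye01}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem{Ghoshal17}
A.~Ghoshal and J.~Honorio.
Learning graphical games from behavioral data: sufficient and necessary conditions.
arXiv:1703.01218, 2017.

\bibitem{Ghoshal18}
A.~Ghoshal and J.~Honorio.
Learning sparse polymatrix games in polynomial time and sample complexity.
arXiv:1706.05648, 2017.

\bibitem{Goldberg95}
P.~Goldberg and M.~Jerrum.
Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18, 1995.

\bibitem{Honorio16}
J.~Honorio.
On the sample complexity of learning graphical games.
arXiv:1601.07243, 2016.

\bibitem{Honorio15}
J.~Honorio and L.~Ortiz.
Learning the structure and parameters of large-population graphical games from behavioral data.
\emph{Journal of Machine Learning Research}, 16, 2015.

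\bibitem{Irfan14}
M.~Irfan and L.~Ortiz.
On influence, stable behavior, and the most influential individuals in networks: a game-theoretic approach.
\emph{Artificial Intelligence}, 215, 2014.

\bibitem{Joshi25}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz and N.~Srebro.
A theory of learning with autoregressive chain of thought.
\emph{COLT}, 2025.

\bibitem{Kearns01}
M.~Kearns, M.~Littman and S.~Singh.
Graphical models for game theory.
\emph{UAI}, 2001.

\bibitem{Koiran97}
P.~Koiran and E.~Sontag.
Neural networks with quadratic VC dimension.
\emph{Journal of Computer and System Sciences}, 54, 1997.

\bibitem{Maass94}
W.~Maass.
Neural nets with superlinear VC-dimension.
\emph{Neural Computation}, 6, 1994.

\bibitem{Parberry94}
I.~Parberry.
\emph{Circuit Complexity and Neural Networks}.
MIT Press, 1994.

\bibitem{Tsybakov09}
A.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
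Springer, 2009.

\bibitem{Yatracos85}
Y.~Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13, 1985.

\end{thebibliography}

\end{document}
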